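# Two-sided Berry–Esseen inequalities for the empirical measure of a finite Markov process, without reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an irreducible continuous-time Markov process on a finite set, reversible or not. For the worst initial state, the total variation distance between the normalized empirical measure at time $t$ and its Gaussian limit equals $\min(1,\sqrt{H/t})$ up to absolute constant factors. Here $H$ is the sum over all states of the mean hitting time from equilibrium.

**Mathematics Subject Classification.** 60F05, 60J27, 60J55.

## 1. Introduction

Let $(X_t)$ be an irreducible Markov process on a set $E$ of $n\ge2$ points, with generator $L$ and stationary distribution $\pi$. If $\pi(f)=0$, then $t^{-1/2}\int_0^tf(X_s)ds$ converges in law to a centered Gaussian variable, whose variance is denoted by $\sigma_f^2$. For reversible processes, Lezaud [14] (Rem. 3.2) obtained a Berry–Esseen bound that is uniform in $f$. Its main term is proportional to $\|Z^{1/2}\|_{2,\infty}/\sqrt t$, where $Z$ is the fundamental matrix. The square of this norm is $\max_xh_x$, where
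$$h_x=E_\pi T_x$$
and $T_x$ is the hitting time of $x$. So for $t\gg\max_xh_x$ each empirical mean, taken separately, is nearly Gaussian.

We ask when all the empirical means become *jointly* Gaussian, and whether the answer depends on reversibility. Joint approximation is needed when a statistic is nonlinear or is chosen after looking at the simulation. Put
$$\ell_t(x)=\frac1{\pi(x)}\int_0^t1_{\{X_s=x\}}ds,\qquad \eta_t=\frac{\ell_t-t}{\sqrt{2t}} .$$
The vector $\eta_t$ converges in law to the centered Gaussian vector $\eta$ with $\pi(\eta)=0$ and $\operatorname{Var}\pi(f\eta)=\sigma_f^2/2$. Write $\mathcal L_q$ for laws under the initial distribution $q$, and set
$$D_q(t)=d_{TV}\big(\mathcal L_q(\eta_t),\mathcal L(\eta)\big),\qquad D(t)=\max_xD_x(t),\qquad H=\sum_{x\in E}h_x .$$

Exact formulas for the density of $\ell_t$ are given in [3, 9]. Hervé and Ledoux [8] proved a local limit theorem for $\eta_t$ with error $O(t^{-1/2})$, under additional irreducibility assumptions and with a constant depending on $L$. For occupation counts in discrete time, see the total variation approximation of Barbour and Xia [2] and the local laws of Pemmasani [17]. Multivariate bounds in Kolmogorov distance appear in [19]. For $N$ independent observations in $n$ cells of comparable probabilities, Ouimet [16], improving on Carter [4], bounded the Le Cam distance to the Gaussian experiment by $O(n/\sqrt N)$.

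None of these results determines how $D(t)$ depends on a general generator. Our main result does so up to constants.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for every irreducible Markov process on a finite set with at least two points and every $t>0$,*
$$C^{-1}\min\big(1,\sqrt{H/t}\big)\le D(t)\le C\min\big(1,\sqrt{H/t}\big).\tag{1.1}$$

**Remark 1.2.** Each $h_x$ is at most the corresponding quantity for the symmetrized generator $(L+L^*)/2$ (see Sect. 2). Hence $D(t)\le C^2D^{\rm sym}(t)$ for all $t$: a drift that preserves $\pi$ cannot worsen the approximation by more than an absolute factor.

**Remark 1.3.** If $\lambda_1$ is the spectral gap of $(L+L^*)/2$, the same comparison gives $H\le\lambda_1^{-1}\sum_x(1/\pi(x)-1)$. Equality holds for the process that resamples from $\pi$ at rate $\lambda_1$.

The upper bound holds in the stronger Hellinger distance, and jointly with the final state. For large $n$ and $t$, no initial distribution gives a better order.

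**Theorem 1.4.** *In the setting of Theorem 1.1, there are absolute constants $C$ and $n_0$ such that, for every initial distribution $q$:*

*(i) for all $t>0$, $\ d_{\rm Hel}\big(\mathcal L_q(\eta_t,X_t),\mathcal L(\eta)\otimes\pi\big)\le C\sqrt{H/t}$;*

*(ii) if $n\ge n_0$ and $t\ge CH$, then $D_q(t)\ge C^{-1}\sqrt{H/t}$.*

**Example 1.5** (Random walks on groups). Here $h_x$ does not depend on $x$, so $H=n\sum1/\lambda$, the sum running over the nonzero eigenvalues of $-L$ [1]. For the rate-one simple random walk on the complete graph, $H=(n-1)^2$. On a discrete torus with $n$ points and fixed dimension $k$, $H$ has order $n^3$, $n^2\log n$ or $n^2$, according as $k=1$, $k=2$ or $k\ge3$.

**Example 1.6** (Biased walk on the circle). On $\mathbb Z/n\mathbb Z$, let the jumps $\pm1$ have rates $(1\pm\beta)/2$, with $0\le\beta\le1$. With $\theta_j=2\pi j/n$,
$$H=n\sum_{j=1}^{n-1}\frac1{1-\cos\theta_j+\beta^2(1+\cos\theta_j)}\asymp n^2\min(n,1/\beta).$$
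All these walks have the same symmetrization. Thus (1.1) retains the non-reversible effect whose loss is discussed in [14] (Rem. 1.4).

For reversible processes, local times are tied to a Gaussian field by the Ray–Knight theorem of [6]. That theorem is not available here. Moreover, the hitting times of the symmetrized process can be too large by a factor of order $n$, as Example 1.6 shows. We use instead a loop-soup factor hidden in the trajectory, together with estimates that control the symmetrized network by the true hitting times.

The paper is arranged as follows. Section 2 proves the network estimates. Section 3 obtains the upper bound at an inverse local time, and Section 4 transfers it to a fixed time. Section 5 proves the lower bounds. Appendix A states the standard facts that we use. Throughout, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We do not compute them.

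## 2. Resistance estimates for a non-reversible generator

An edge is a pair $e=(x,y)=(e^-,e^+)$ of distinct states with $c_e=c_{xy}:=\pi(x)L(x,y)>0$. Put $\nabla_eg=g(e^+)-g(e^-)$, $\Delta=-\operatorname{diag}(\pi)L$ and $\Delta_s=(\Delta+\Delta^T)/2$. With a dot for the usual scalar product of $\mathbb R^E$,
$$\sum_ec_e\nabla_eg=0,\qquad v\cdot\Delta g=-\sum_ec_e\,v(e^-)\nabla_eg .\tag{2.1}$$
Let $V$ be $\mathbb R^E$ modulo constants. It has dimension $d=n-1$, and we give it the scalar product
$$\langle g,g'\rangle=g\cdot\Delta_sg'=\tfrac12\sum_ec_e\nabla_eg\,\nabla_eg'$$
with norm $|\cdot|$. Tensors over $V$ carry the Hilbert–Schmidt norm $\|\cdot\|$.

Define $b_{xy}\in V$ by $\langle b_{xy},g\rangle=g(y)-g(x)$. Then $R_{xy}=|b_{xy}|^2$ is the effective resistance in the *symmetrized network*, in which each $e$ is an undirected edge of conductance $c_e/2$. Since $\sum_ec_eb_e\otimes b_e=2I$, Bessel's inequality gives, for any tensors $z_e$,
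$$\Big\|\sum_ec_e\,b_e\otimes z_e\Big\|^2\le2\sum_ec_e\|z_e\|^2.\tag{2.2}$$

Define $J:V\to V$ by $\langle Jv,g\rangle=v\cdot\Delta g$. As $\langle Jv,v\rangle=|v|^2$, the map $J$ is invertible and $J^{-1}$ is a contraction. By Dynkin's formula,
$$M_t=J\ell_t+b_{X_0X_t}$$
is a martingale, whose jumps $b_e$ occur with intensity $c_e\,d\ell_t(e^-)$. By the martingale central limit theorem, $\phi=J\eta$ is a standard Gaussian vector of $V$.

Fix a state $o$ minimizing $h_x$. Let $\Delta_o$ be the restriction of $\Delta$ to $E\setminus\{o\}$. Its inverse, extended by zero, is $G(x,y)=E_x\ell_{T_o}(y)$. Put
$$G_x=G(\cdot,x),\quad a_x=-E_{\,\cdot}T_x,\quad r_x=G(x,x),\quad\Sigma=\sum_xr_x,\quad\eta^o=\eta-\eta(o).$$
We have $\Delta G_x=1_x-1_o$ and $\Delta a_x=1_x-\pi$. Therefore $a_x=a_o+G_x$ in $V$, and
$$\eta(x)=\langle\phi,a_x\rangle,\quad\eta^o(x)=\langle\phi,G_x\rangle,\quad|a_x|^2=h_x,\quad\langle G_x,G_y\rangle=\tfrac12\big(G(x,y)+G(y,x)\big).\tag{2.3}$$
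This is the Euclidean geometry of commute times of [5]. It gives $r_x\le4h_x$ and $h_x\le2r_x+2h_o$, whence
$$\Sigma\le4H,\qquad nh_o\le H\le2\Sigma+2nh_o .\tag{2.4}$$
The symmetrized generator has $J=I$. So the comparison of hitting times in Remark 1.2 follows from $h_x=\operatorname{Var}\eta(x)$ and the contraction property of $J^{-1}$.

The time-reversed process has Green function $G^T$, hence the same $\eta$, $h_x$ and $r_x$. A Green function is largest on the diagonal in each column and, by reversal, in each row. Also $r_x=\operatorname{Var}(\eta(x)-\eta(o))$ is symmetric in $x$ and $o$. Thus, for all $y$,
$$G(x,y),\quad G(y,x),\quad E_o\ell_{T_x}(y),\quad E_y\ell_{T_x}(o)\quad\text{all lie in }[0,r_x].\tag{2.5}$$

The *trace process* on a set $F\ni o$ is $X$ observed while it is in $F$, with the clock divided by $\pi(F)$. It is irreducible, and its local times and Green function are the restrictions of $\ell$ and $G$.

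We first treat an arbitrary connected undirected network on $E$, with conductances $\beta_e$ and effective resistances $R^\beta$. Given an enumeration $x_0=o,x_1,\dots,x_d$, let $\varkappa_k$ be the effective conductance between $x_k$ and $\{x_0,\dots,x_{k-1}\}$. Put $\Omega(\beta)=\sum_k1/\varkappa_k$.

**Lemma 2.1.** *We have $\sum_e\beta_e(R^\beta_e)^2\le2\Omega(\beta)$. Moreover, with $\theta(o)=0$,*
$$\int_{[-\pi,\pi]^d}\mathrm e^{-\sum\beta_e(1-\cos\nabla_e\theta)}d\theta\le\mathrm e^{C\Omega(\beta)}\int_{\mathbb R^d}\mathrm e^{-\frac12\sum\beta_e(\nabla_e\theta)^2}d\theta.\tag{2.6}$$

*Proof.* Eliminate $x_d,\dots,x_1$ in turn by the star–mesh transformation (Sect. A.3). When $x=x_k$ is removed, it is joined to the remaining vertices by conductances $\varkappa p_y$, where $\varkappa=\varkappa_k$ and $\sum p_y=1$. Each pair $\{y,z\}$ then gains conductance $\varkappa p_yp_z$.

Let $\varphi$ be the free field of the network. Put $\xi_y=\varphi(y)-\sum_zp_z\varphi(z)$ and $m_j=\sum_yp_y\|\xi_y\|_2^j$. Then $R^\beta_{xy}=\|\xi_y\|_2^2+1/\varkappa$ and $R^\beta_{yz}=\|\xi_y-\xi_z\|_2^2$. Since $\sum p_y\xi_y=0$, expanding the square gives $\frac12\sum_{y,z}p_yp_z(R^\beta_{yz})^2\ge m_4+m_2^2$. So this step decreases $\sum\beta_e(R_e^\beta)^2$ by at most
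$$2m_2+1/\varkappa-\varkappa m_2^2\le2/\varkappa .$$
Summing over the steps proves the first claim.

For (2.6), let $\rho=\varkappa|\sum_yp_y\mathrm e^{i\theta(y)}|\le\varkappa$. Integrating the factors that contain $\theta(x)$ gives
$$2\pi\mathrm e^{-\varkappa}I_0(\rho)=\mathrm e^{-(\varkappa^2-\rho^2)/2\varkappa}\cdot\Big[2\pi\mathrm e^{-\rho}I_0(\rho)\,\mathrm e^{-(\varkappa-\rho)^2/2\varkappa}\Big],$$
where $I_0$ is the modified Bessel function. The first factor is exactly the weight of the new edges, because
$$\frac{\varkappa^2-\rho^2}{2\varkappa}=\sum_{\{y,z\}}\varkappa p_yp_z\big(1-\cos(\theta(y)-\theta(z))\big).$$
The bracket is at most $\sqrt{2\pi/\varkappa}\,\mathrm e^{C/\varkappa}$. For $\rho\ge\varkappa/2$, this follows from $2\pi\mathrm e^{-\rho}I_0(\rho)\le\sqrt{2\pi/\rho}\,\mathrm e^{C/\rho}$, from $\sqrt{\varkappa/\rho}\le\mathrm e^{(\varkappa-\rho)/\varkappa}$ and from $s-s^2/2\le1/2$. For $\rho<\varkappa/2$, the bracket is at most $2\pi\mathrm e^{-\varkappa/8}$, which suffices. Finally, the Gaussian integral in (2.6) equals $\prod_k\sqrt{2\pi/\varkappa_k}$. □

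The next lemma bounds quantities of the symmetrized network by $\Sigma$, which belongs to the original process.

**Lemma 2.2.** *There is an enumeration with $\Omega(c/2)\le4\Sigma$. Moreover,*
$$\max R_{xy}\le4\Sigma,\quad\sum_ec_eR_e^2\le16\Sigma,\quad\sum_ec_eR_e\,r_{e^-}\le36\Sigma,\quad\mathbb E(\operatorname{osc}\phi)^2\le C\Sigma,$$
*where $\operatorname{osc}\phi=\max\phi-\min\phi$.*

*Proof.* Let $\mathcal T$ be a spanning tree minimizing $\sum_{e\in\mathcal T}R_e$, and call the minimum $\tau$. Enumerate the states so that each comes after its parent in $\mathcal T$. Then $\Omega(c/2)\le\tau$, and Lemma 2.1 gives $\sum c_eR_e^2\le4\tau$.

Start $X$ at $o$. The edges through which the other states are first entered form a spanning tree. An edge $e$ belongs to it with probability $j_e=c_eE_o\ell_{T_{e^+}}(e^-)$, and $j_e\le c_er_{e^+}$ by (2.5). Since $\sum_{e^+=x}j_e\le1$,
$$\tau\le\sum_ej_eR_e\le\Big(\sum_e\frac{j_e^2}{c_e}\Big)^{1/2}\Big(\sum_ec_eR_e^2\Big)^{1/2}\le\sqrt{4\tau\Sigma}.$$
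Hence $\tau\le4\Sigma$. As $R$ is a metric, $\max R\le\tau$.

The weighted random spanning tree of the symmetrized network contains $e$ with probability $c_eR_e/2$. Match each edge $e$ of this tree with its endpoint $x$ farther from $o$. This is a bijection onto $E\setminus\{o\}$. Also $r_{e^-}\le2r_x+2R_e$, because $\operatorname{Var}\nabla_e\eta\le R_e$. Averaging gives $\sum c_eR_er_{e^-}\le4\Sigma+2\sum c_eR_e^2$.

Finally, a tour around $\mathcal T$ gives points $s_x\in[0,2\tau]$ with $R_{xy}\le|s_x-s_y|$. The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\operatorname{osc}\phi\le C\sqrt\tau$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{osc}\phi\le\max R$. □

## 3. Berry–Esseen bound at an inverse local time

Let $\tau_u=\inf\{t:\ell_t(o)>u\}$. Let $\mu_u$ be the law of $\ell_{\tau_u}-u$ under $P_o$, and $\gamma_u$ the law of $\sqrt{2u}\,\eta^o$. Both families are convolution semigroups on $\mathbb R^{E\setminus\{o\}}$.

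We first show that $\mu_u$ nearly has a convolution factor $\nu$. This $\nu$ is the law of the occupation field of the loop soup of intensity one, and its extraction is modelled on Wilson's algorithm [12, 18].

**Lemma 3.1.** *There is a law $\nu$ on $\mathbb R_+^{E\setminus\{o\}}$ with Laplace transform $\det\Delta_o/\det(\Delta_o+\operatorname{diag}\lambda)$. For each $u>0$, there is a law $\rho_u$ with $d_{TV}(\mu_u,\nu*\rho_u)\le\Sigma/u$.*

*Proof.* Put $E_k=\{x_k,\dots,x_d\}$. For $k=1,\dots,d$ in turn, wait until $X$ is at $x_k$, and then wait until it leaves $E_k$. Call the $k$-th *loop* the part of this second period that ends with its last sojourn at $x_k$. By the strong Markov property and the last-exit decomposition, the loops are independent of each other and of all the remaining pieces of the trajectory.

Let $\Lambda_k$ be the local time vector of the $k$-th loop, and let $\Delta^\lambda_k$ be the restriction of $\Delta+\operatorname{diag}\lambda$ to $E_k$. By the last-exit decomposition and the Feynman–Kac formula, $E\mathrm e^{-\lambda\cdot\Lambda_k}$ is proportional, as a function of $\lambda$, to
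$$(\Delta_k^\lambda)^{-1}(x_k,x_k)=\det\Delta^\lambda_{k+1}/\det\Delta^\lambda_k .$$
The product over $k$ telescopes, so $\sum\Lambda_k$ has the stated Laplace transform.

Local time at $o$ accrues only while waiting for the $x_k$. By (2.5), its total has mean at most $\Sigma$. So, with probability at least $1-\Sigma/u$, all the loops end before $\tau_u$. On this event, $\ell_{\tau_u}-u$ is the sum of $\sum\Lambda_k$ and of the same functional of the trajectory with the loops deleted. Take for $\rho_u$ the law of the latter. □

The next formula is of the same kind as those in [3, 9, 13]. We include a proof in the form that we need.

**Lemma 3.2.** *Let $\Lambda$ have law $\nu$ and be independent of $X$. Under $P_o$, the vector $\ell_{\tau_u}+\Lambda$ has, on $(0,\infty)^{E\setminus\{o\}}$, the density*
$$p(l)=\det\Delta_o\int_{[-\pi,\pi]^d}\exp\Big(\sum_ec_e\,l(e^-)\big(\mathrm e^{\nabla_e(s+i\theta)}-1\big)\Big)\frac{d\theta}{(2\pi)^d}.\tag{3.1}$$
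*Here $l(o)=u$, $s(o)=\theta(o)=0$, and the real vector $s$ is otherwise arbitrary.*

*Proof.* The integral is the constant term of a Laurent series in $z=\mathrm e^{s+i\theta}$, so it does not depend on $s$. Take $s=0$, so that the integrand has modulus at most one. The exponent is $-\sum_xl(x)\Delta z(x)/z(x)$. For $\lambda>0$, the Laplace transform of $p$ is therefore
$$\det\Delta_o\oint\mathrm e^{-u\Delta z(o)}\prod_{x\ne o}\frac{dz(x)}{2\pi i\,(\lambda(x)z(x)+\Delta z(x))}=\frac{\det\Delta_o}{\det(\Delta_o+\operatorname{diag}\lambda)}\,\mathrm e^{-u\Delta z_*(o)},$$
by (A.3). Here $z_*(o)=1$ and $\lambda z_*+\Delta z_*=0$ off $o$, that is, $z_*(x)=E_x\mathrm e^{-\lambda\cdot\ell_{T_o}}$. Excursions from $o$ beginning at $y$ occur at rate $c_{oy}$ per unit of local time. So the last exponential is $E_o\mathrm e^{-\lambda\cdot\ell_{\tau_u}}$. □

We evaluate (3.1) by the saddle point method. Similar integrals occur in the enumeration of Eulerian circuits, under strong connectivity assumptions [10]. Here (2.6) replaces such assumptions.

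**Lemma 3.3.** *For all $u>0$, $\ d_{\rm Hel}(\mu_u*\nu,\gamma_u)\le C\sqrt{\Sigma/u}$.*

*Proof.* Put $\varepsilon^2=\Sigma/u$ and $\delta=(2u)^{-1/2}$. We may assume $\varepsilon\le1$. Let $\psi$ be an independent copy of $\phi$, and represent both by functions vanishing at $o$. Write $w_e=\nabla_e(\phi+i\psi)$ and $\eta_e=\eta^o(e^-)$.

*Expansion of the exponent.* In (3.1), take $l=u(1+2\delta\eta^o)$, $s=\delta\phi$ and $\theta=\delta\psi$. We work on the events
$$\mathcal G_0=\{\delta\operatorname{osc}\phi\le1,\ \delta\max|\eta^o|\le1/4\},\qquad\mathcal B=\{\delta\max|\psi|\le\pi\}.$$
Their complements have probability $O(\varepsilon^2)$, by Lemma 2.2 and Chebyshev's inequality. By (2.1), $\sum c_ew_e=0$ and $\sum c_e\eta_ew_e=-\langle\phi,\phi+i\psi\rangle$. So the exponent equals
$$-\tfrac12|\phi|^2-\tfrac12|\psi|^2+\mathcal A+\mathcal R,\qquad\mathcal A=\delta\sum_ec_e\Big(\frac{w_e^3}{12}+\frac{\eta_ew_e^2}2\Big).$$
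On $\mathcal G_0\cap\mathcal B$, for a large absolute constant $C_0$,
$$|\mathcal R|\le\mathcal S:=C_0\delta^2\Big(\Sigma+\sum_ec_e\big(|w_e|^4+|\eta_e||w_e|^3+R_e\eta_e^2\big)\Big).$$
A subscript $0$ on $\mathcal A,\mathcal R,\mathcal S$ denotes the value at $\psi=0$. By Lemma 2.2, $\mathbb E\mathcal S$ and $\mathbb E\mathcal S_0$ are $O(\varepsilon^2)$.

Since $\mathbb Ew_e^2=0$, the component of $\mathcal A$ in the first Wiener chaos is $\delta\sum c_e\mathbb E(\eta_ew_e)w_e$. The rest lies in the third chaos, with kernel built from $\sum c_eb_e^{\otimes3}$ and $\sum c_eb_e\otimes b_e\otimes G_{e^-}$. Applying (2.2) to both components gives
$$\mathbb E|\mathcal A|^2\le C\delta^2\sum_ec_e(R_e^2+R_er_{e^-})\le C\varepsilon^2.$$

Let $\varrho$ be the density of $\mu_u*\nu$ with respect to $\gamma_u$, evaluated at $l-u$. In coordinates vanishing at $o$, we have $J=\Delta_{s,o}^{-1}\Delta_o^T$, where $\Delta_{s,o}$ is the restriction of $\Delta_s$. So the density of $\gamma_u$ at $l-u$ is $\delta^d(2\pi)^{-d/2}\det\Delta_o(\det\Delta_{s,o})^{-1/2}\mathrm e^{-|\phi|^2/2}$. Dividing (3.1) by it gives
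$$\varrho=\mathbb E_\psi\big[1_{\mathcal B}\,\mathrm e^{\mathcal A+\mathcal R}\big]\quad\text{on }\mathcal G_0.\tag{3.2}$$

*A bound on the modulus.* Put $\beta_e=uc_e(1+2\delta\eta_e)\mathrm e^{\delta\nabla_e\phi}$. The modulus of the integrand in (3.1) is its value at $\theta=0$ times $\exp(-\sum\beta_e(1-\cos\nabla_e\theta))$. On $\mathcal G_0$ we have $\beta_e\ge uc_e/6$, so $\Omega(\beta)\le C\varepsilon^2$.

Apply (2.6). By the matrix-tree theorem and Jensen's inequality, the Gaussian integral for $\beta$ divided by the one for the conductances $uc_e$ is at most
$$\exp\Big(-\frac14\sum_ec_eR_e\log\frac{\beta_e}{uc_e}\Big)\le\exp\Big(-\frac\delta4\sum_ec_eR_e(2\eta_e+\nabla_e\phi)+\delta^2\sum_ec_eR_e\eta_e^2\Big).$$
The linear term here is exactly $\bar{\mathcal A}-\mathcal A_0$, where $\bar{\mathcal A}=\mathbb E_\psi\mathcal A$. For $C_0$ large enough, we obtain
$$\mathbb E_\psi\big[1_{\mathcal B}|\mathrm e^{\mathcal A+\mathcal R}|\big]\le\exp(\bar{\mathcal A}+\mathcal S_0)\quad\text{on }\mathcal G_0.\tag{3.3}$$

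*Conclusion.* Put
$$\mathcal G=\mathcal G_0\cap\{|\bar{\mathcal A}|+\mathcal S_0\le1\},\quad\mathcal D=\mathcal G\cap\mathcal B\cap\{|\mathcal A|+\mathcal S\le1\},\quad\Xi=1_{\mathcal G\cap\mathcal B}\,\mathrm e^{\mathcal A+\mathcal R}.$$
Then $\mathbb P(\mathcal D^c)=O(\varepsilon^2)$. Both events are invariant under $(\phi,\psi)\mapsto(-\phi,-\psi)$, while $\mathcal A$ and $\bar{\mathcal A}$ are odd. Hence (3.3) gives $\mathbb E|\Xi|\le1+C\varepsilon^2$. On the other hand,
$$\mathbb E[|\Xi|1_{\mathcal D}]\ge\mathbb E[(1+\operatorname{Re}\mathcal A-\mathcal S)1_{\mathcal D}]\ge1-C\varepsilon^2.$$
So $\mathbb E[|\Xi|1_{\mathcal D^c}]=O(\varepsilon^2)$. A Taylor expansion on $\mathcal D$ then gives $\mathbb E|\Xi-1-\mathcal A1_{\mathcal D}|=O(\varepsilon^2)$.

Let $Y=\operatorname{Re}\mathbb E_\psi[\mathcal A1_{\mathcal D}]$. Then $|Y|\le1$, $\mathbb EY=0$ and $\mathbb EY^2=O(\varepsilon^2)$. By (3.2), $\mathbb E|1_{\mathcal G}\varrho-1-Y|=O(\varepsilon^2)$. Since $\mathbb E\varrho=1$, the same holds without $1_{\mathcal G}$. Thus the probability density $1+Y$ is within Hellinger distance $C\varepsilon$ of both $\varrho$ and $1$. □

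**Theorem 3.4.** *For all $u>0$, $\ d_{\rm Hel}(\mu_u,\gamma_u)\le C\sqrt{\Sigma/u}$.*

*Proof.* Write $\approx$ for a Hellinger distance $O(\sqrt{\Sigma/u})$. By Lemma 3.3,
$$\gamma_u*\nu\approx\mu_u*\nu*\nu=(\mu_{u/2}*\nu)^{*2}\approx\gamma_u .$$
Using this together with Lemmas 3.1 and 3.3,
$$\mu_{2u}\approx\mu_u*\nu*\rho_u\approx\gamma_u*\rho_u\approx\gamma_u*\nu*\nu*\rho_u\approx\gamma_u*\nu*\mu_u\approx\gamma_{2u}.\qquad\square$$

## 4. Berry–Esseen bound at a fixed time

This section proves Theorem 1.4(i), and with it the upper bound in (1.1). We cut $[0,t]$ at a random visit to $o$, so that both pieces have a random length. We may assume $H\le t$, and $\approx$ now means a Hellinger distance $O(\sqrt{H/t})$.

Let $U$ be independent of everything else, with density $\omega(s)=\frac4t\cos^2(2\pi s/t)$ on $[t/4,3t/4]$. Then $t-U$ has the same law as $U$, and $\sqrt\omega$ is $Ct^{-3/2}$-Lipschitz on $\mathbb R$. Let $\mathsf N$ be the law of $U+\sqrt{2U}\eta$ on $\mathbb R^E$.

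**Lemma 4.1.** *For every $q$, $\ \mathcal L_q(\ell_{\tau_U})\approx\mathsf N$.*

*Proof.* Optional stopping of $M$, (2.5) and Lemma 2.2 give
$$E_x|J\ell_{T_o}|^2\le2R_{xo}+2\sum_ec_eR_eG(x,e^-)\le C\Sigma.$$
The vector $\ell_{\tau_u}-u$ is the sum of $\ell_{T_o}$ and of an independent vector with law $\mu_u$. Theorem 3.4 and the bound for Gaussian shifts in Section A.1 give $\mathcal L_q(\ell_{\tau_U})\approx\mathcal L(U+\sqrt{2U}\eta^o)$.

Write the points of $\mathbb R^E$ as $s+y$, with $s$ constant and $\pi(y)=0$. Then $\mathsf N$ has a density $k(s,y)$ proportional to $\omega(s)s^{-d/2}\mathrm e^{-|Jy|^2/4s}$, and $U+\sqrt{2U}\eta^o$ has density $k(s+y(o),y)$. The squared Hellinger distance between them is at most
$$\int y(o)^2(\partial_s\sqrt k)^2\,ds\,dy=\frac12\mathbb E\Big[U\eta(o)^2\Big(\frac{\omega'(U)}{\omega(U)}+\frac{|\phi|^2-d}{2U}\Big)^2\Big]\le\frac{Cnh_o}t .$$
We conclude by (2.4). □

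**Lemma 4.2.** *We have $\mathcal L_o(\ell_U,X_U)\approx\mathsf N\otimes\pi$.*

*Proof.* Stars refer to the reversed process. Reversing time and using $d\ell_s(o)=1_{\{X_s=o\}}ds/\pi(o)$ gives
$$\mathsf M:=\int_0^\infty\mathcal L_o(\ell_s,X_s)\,ds=\int_0^\infty\mathcal L^*_\pi(\ell_{\tau_u},X_0)\,du .$$
Thus $\omega(\pi(l))\,\mathsf M(dl,dy)$ is $\mathcal L_o(\ell_U,X_U)$, whereas $\omega(l(o))\,\mathsf M(dl,dy)$ is $\mathcal L_\pi^*(\ell_{\tau_U},X_0)$. The latter is $\approx\mathsf N\otimes\pi$ by Lemma 4.1. Splitting at $l(o)=t$, the squared Hellinger distance between the two measures is at most
$$Ct^{-3}\int_0^tE^*_\pi(\tau_u-u)^2du+P_o(\tau_t\le3t/4).\tag{4.1}$$
Under $P_o$, we have $E_o\ell_{\tau_u}\equiv u$, and $\tau_u-u=-\langle M_{\tau_u},a_o\rangle$ is centered with variance $2uh_o$. Also $E_\pi T_o^2\le2h_o\max_yE_yT_o\le2h_o\Sigma$, by (2.5). The same holds for the reversed process. So (4.1) is $O(h_o/t)$. □

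*Proof of Theorem 1.4(i).* Since $\pi(\ell_{\tau_U})=\tau_U$ and $\mathsf N\{\pi(l)>t\}=0$, Lemma 4.1 gives $P_q(\tau_U>t)=O(H/t)$. Outside this event, $(\ell_t,X_t)$ is obtained from $l=\ell_{\tau_U}$ by running an independent process $X'$ from $o$ for the time $t-\pi(l)$. Hence
$$\mathcal L_q(\ell_t,X_t)\approx\mathcal L\big(U+\sqrt{2U}\eta+\ell'_{t-U},\,X'_{t-U}\big).$$
The right side is the image of $\mathcal L_o(\ell'_{t-U},X'_{t-U})$ under a Markov kernel, because $U=t-\pi(\ell'_{t-U})$. By Lemma 4.2, it is $\approx$
$$\mathcal L\big(t+\sqrt{2U}\eta+\sqrt{2(t-U)}\,\eta'\big)\otimes\pi=\mathcal L(t+\sqrt{2t}\,\eta)\otimes\pi,$$
where $\eta'$ is an independent copy of $\eta$. □

## 5. Lower bounds

We show that the third cumulant is large, and then that a bounded test function detects it. For $a\in V$, let $\kappa_a$ be the symmetric tensor with
$$\kappa_a(g,g,g)=\frac12\sum_ec_e(\nabla_eg)^3+3\sum_ec_e(\nabla_eg)^2\langle G_{e^-}+a,g\rangle .$$

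**Lemma 5.1.** *If $2\langle a,G_x\rangle\ge-r_x$ for all $x$, then*
$$\|\kappa_a\|\ge\tfrac25\sqrt\Sigma-4|a|,\qquad\|\kappa_a\|\ge2\sqrt d\,|a|-C\sqrt\Sigma .$$

*Proof.* We first express $\kappa_0$ through $G$ alone. Let $g=Gf$ and $g^*=G^Tf$, so that $\langle G_x,g\rangle=(g+g^*)(x)/2$. Put
$$\Gamma(x)=\sum_{e^-=x}c_e(\nabla_eg)^2=\big(2g\Delta g-\Delta(g^2)\big)(x).$$
Then $g^*\cdot\Gamma=2g^*\cdot(fg)-f\cdot g^2$. Expanding $\sum c_e\nabla_e(g^3)=0$ gives $\sum c_e(\nabla_eg)^3+3g\cdot\Gamma=3f\cdot g^2$. Therefore
$$\kappa_0(g,g,g)=3\sum_{x,y,z}f(x)G(x,y)f(y)G(y,z)f(z).\tag{5.1}$$

Next, fix $x\ne o$ and let $g=J1_x$, so that $\langle g,G_y\rangle=1_{\{y=x\}}$. We claim that
$$\kappa_0(g,g,G_x)\ge\tfrac75\,r_x|g|^2.\tag{5.2}$$
Put $z=g(x)-g$ and $\bar c=\sum_yc_{xy}=\sum_yc_{yx}$. We have $\Delta_sg=\Delta^T1_x$. For $y\ne x$, this gives
$$0\le\Delta_sz(y)=c_{xy}\le c_{xy}+c_{yx}=\Delta_s(2\cdot1_{E\setminus\{x\}})(y),$$
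so $0\le z\le2$ by the maximum principle. Define $\alpha>0$ by $|g|^2=\sum_yc_{xy}z(y)=\alpha\bar c$. The equation at $x$ gives $\sum_yc_{yx}z(y)=(2-\alpha)\bar c$.

By polarization and (2.3),
$$\kappa_0(g,g,G_x)=\frac12\sum_ec_e(\nabla_eg)^2\big(G(e^+,x)+G(x,e^-)\big)+2\sum_yc_{xy}z(y)\big(r_x-G(y,x)\big).$$
All terms are nonnegative by (2.5). An edge $(x,y)$ contributes at least $c_{xy}r_xz(y)^2$ in total, since $2z\ge z^2/2$. An edge $(y,x)$ contributes at least $c_{yx}r_xz(y)^2/2$. By the Cauchy–Schwarz inequality, the sum is at least
$$r_x\bar c\,\big(\alpha^2+\tfrac12(2-\alpha)^2\big)\ge(2\sqrt3-2)\,r_x\alpha\bar c .$$
This proves (5.2).

Let $g_1,\dots,g_d$ be the Gram–Schmidt basis obtained from $G_{x_1},\dots,G_{x_d}$. By (2.3) and (5.1), the scalar product and $\kappa_0$, restricted to the span of $G_{x_1},\dots,G_{x_k}$, are those of the trace process on $\{o,x_1,\dots,x_k\}$. Applying (5.2) to that process gives $\kappa_0(g_k,g_k,G_{x_k})\ge\frac75r_{x_k}$. Moreover,
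$$(\kappa_a-\kappa_0)(g_k,g_k,g')=2\langle a,g'\rangle+4\langle g_k,g'\rangle\langle a,g_k\rangle.\tag{5.3}$$
Taking $g'=G_{x_k}$, we get
$$\tfrac25\sqrt{r_{x_k}}\le\|\kappa_a(g_k,g_k,\cdot)\|+4|\langle a,g_k\rangle|.$$
Taking $\ell^2$ norms in $k$ proves the first inequality. Taking $g'=a$ in (5.3) gives $\|\kappa_a-\kappa_0\|\ge2\sqrt d|a|$. The second inequality follows, since $\|\kappa_0\|\le C\sqrt\Sigma$ by (2.2) and Lemma 2.2. □

The hypothesis holds for $a=a_o$, because $2\langle a_o,G_x\rangle=h_x-h_o-r_x$. With (2.4), we obtain $\sqrt H\le C\|\kappa_{a_o}\|+C\sqrt{H/n}$. So, for an absolute $n_0$,
$$\|\kappa_{a_o}\|\ge C^{-1}\sqrt H\qquad(n\ge n_0).\tag{5.4}$$

We now introduce polynomial martingales. Let $\chi(z)=\mathrm e^z-1-z$. Define $\mathcal P_T(m,l)$, linearly in the symmetric tensor $T$, by
$$\exp\Big(\langle g,m\rangle-\sum_ec_el(e^-)\chi(\nabla_eg)\Big)=\sum_{j\ge0}\frac1{j!}\mathcal P_{g^{\otimes j}}(m,l).\tag{5.5}$$

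**Lemma 5.2.** *Assume $\Sigma\le1$. Let $T$ have order at most $3$ and norm $1$, let $|m|\le2$, and let $\zeta$ be a stopping time with $\max\ell_\zeta\le1$. Then $\mathcal P_T(m+M_\zeta,\ell_\zeta)$ has mean $T(m,\dots,m)$ and fourth moment at most $C$.*

*Proof.* At $(m+M_t,\ell_t)$, the left side of (5.5) is the usual exponential martingale. As $\zeta\le1$, optional stopping gives the mean.

Given the past at $\zeta$, let $N_e$ be independent centered Poisson variables with parameters $c_e(1-\ell_\zeta(e^-))$. Put $\hat M=m+M_\zeta+\sum N_eb_e$. By (5.5), $\mathcal P_T(m+M_\zeta,\ell_\zeta)$ is the conditional expectation of $\mathcal P_T(\hat M,1)$, and
$$E\,\mathrm e^{\langle g,\hat M\rangle-|g|^2}=\exp\Big(\langle g,m\rangle+\sum_{j\ge3}\frac{\langle B_j,g^{\otimes j}\rangle}{j!}\Big),\qquad B_j=\sum_ec_eb_e^{\otimes j}.$$
By (2.2) and Lemma 2.2, $\|B_j\|\le C^j$ for $j\ge3$. So (A.2) gives $|EP(\hat M)|\le C\|P(\sqrt2\phi)\|_2$ for every polynomial $P$ of degree at most $12$. If $T$ has order $j$, then $\mathcal P_T(\sqrt2\phi,1)$ is $2^{j/2}\mathrm{He}_T(\phi)$ plus a bounded constant. Take $P=\mathcal P_T(\cdot,1)^4$ and use hypercontractivity. □

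Multiplying $L$ by a constant and rescaling time changes neither the distances nor $H/t$. In the next two proofs we therefore take $t=1/2$, so that $\ell_t=\frac12+\eta_t$.

Put $K_j=\sum_ec_e\eta(e^-)b_e^{\otimes j}$. By (2.2), Lemma 2.2 and the identity $\sum c_eR_e=2d$,
$$\mathbb E\|K_2\|^2+\mathbb E\|K_3\|^2\le C(\Sigma+nh_o)\qquad\text{if }\Sigma\le1.\tag{5.6}$$
For $T$ of order $3$,
$$\mathcal P_T(m,\tfrac12+\eta)=\mathrm{He}_T(m)-3\langle T,m\otimes K_2\rangle-\langle T,\tfrac12B_3+K_3\rangle.\tag{5.7}$$
Hence, for fixed $b\in V$ and $a=\mathbb E[\eta(o)\phi]$,
$$\mathbb E\,\mathcal P_T(\phi+b,\tfrac12+\eta)=T(b,b,b)-\langle T,\kappa_a\rangle.\tag{5.8}$$

**Lemma 5.3.** *If $t\ge CH$, then $D(t)\ge C^{-1}\sqrt{H/t}$. If also $n\ge n_0$, the same bound holds for every $D_q(t)$.*

*Proof.* Let $\varepsilon=\sqrt H$ be small.

- If $n\ge n_0$, take $T=\kappa_{a_o}/\|\kappa_{a_o}\|$, $\vartheta=\|\kappa_{a_o}\|$ and any initial state $x$.
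- If $n<n_0$, take $x$ maximizing $h_x$, the first-order tensor $T=a_x/|a_x|$ and $\vartheta=\sqrt{h_x}$.

In both cases $\vartheta\ge\varepsilon/C$. Let $\mathsf P=\mathcal L_x(\eta_t,X_t)$ and $\mathsf Q=\mathcal L(\eta)\otimes\pi$. By Theorem 1.4(i), $d_{\rm Hel}(\mathsf P,\mathsf Q)\le C\varepsilon$. Put
$$\Psi(v,y)=\mathcal P_T(Jv+b_{xy},\tfrac12+v)\,1_{\{\max v<1/2\}}.$$
The event $\{\max v\ge1/2\}$ has probability $O(\varepsilon^2)$ under $\mathsf Q$, and hence under $\mathsf P$.

Apply Lemma 5.2 with $m=0$, stopping at time $t$ or when $\max\ell$ reaches $1$. With Hölder's inequality, it gives $\mathsf P\Psi^4\le C$ and $\mathsf P\Psi=O(\varepsilon^{3/2})$. From (5.6)–(5.8) and $|b_{xy}|\le4\varepsilon$, we get
$$\mathsf Q\Psi^4\le C,\qquad\mathsf Q\Psi=-\vartheta+O(\varepsilon^{3/2}),\qquad\|\Psi-\mathrm{He}_T(Jv)\|_{L^2(\mathsf Q)}=O(\varepsilon^{1/2}).$$
In the first-order case, these three estimates follow directly from $a_x(x)-\pi(a_x)=h_x$.

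For $N\ge1$, let $\Phi(v)$ equal $\mathrm{He}_T(Jv)$ when this has modulus at most $N$, and zero otherwise. Then $\mathsf Q(\Psi-\Phi)^2\le C(N^{-2}+\varepsilon)$. Applying (A.1) to $(\Psi-\Phi)^2$ gives $\mathsf P(\Psi-\Phi)^2\le C(N^{-2}+N^2\varepsilon)$. Applying it to $\Psi-\Phi$ now gives
$$E_x\Phi(\eta_t)-\mathbb E\Phi(\eta)\ge\vartheta-C\varepsilon(N^{-1}+N\varepsilon^{1/2}).$$
For a large absolute $N$ and small enough $\varepsilon$, the right side is at least $\vartheta/2$. So $D_x(t)\ge\vartheta/4N$. When $n\ge n_0$, the function $\Phi$ does not depend on $x$, and we may average over $q$. □

This proves Theorem 1.4(ii). To treat small times, we apply the same martingales to trace processes.

**Lemma 5.4.** *There is an absolute $\delta_0>0$ such that $D(t)\le\delta_0$ implies $H\le Ct$.*

*Proof.* Put $\delta=D(t)\le1/4$. Since $\eta_t\ge-1/2$ and $\eta$ is symmetric, $\mathbb P(\max\eta\ge1/2)\le\delta$. In particular, $h^*=\max h_x$ is bounded by a universal function of $\delta$ that tends to $0$ with $\delta$. By maximal coupling, construct $\eta$ from $(X_0,\ell_t)$ and independent randomness, so that it has its Gaussian law under each $P_x$ and
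$$P_x(A)\ge1-2\delta,\qquad A=\{\eta_t=\eta,\ \max\eta<1/2\}.$$

Let $F\ni o$ have $k+1\ge2$ points, and assume $\Sigma_F:=\sum_{x\in F}r_x\le1$. Until (5.10), the symbols $V,J,b,c,\mathcal P,K_j,\kappa$ refer to the trace process on $F$. By (2.3), $\phi=J(\eta|_F)$ is a standard Gaussian vector of $V$. Relations (5.6)–(5.8) remain valid, with $\Sigma_F$ and $k+1$ in place of $\Sigma$ and $n$. The vector $a=\mathbb E[\eta(o)\phi]$ satisfies $|a|^2\le h_o$ and $2\langle a,G_x\rangle=h_x-h_o-r_x$ for $x\in F$. So Lemma 5.1 applies to it.

Let $Y_s$ be the first state of $F$ visited at or after time $s$. Put
$$\bar b(x)=E_xb_{oY_0},\qquad m=b_{oY_0}-\bar b(X_0),\qquad W=b_{oY_t}-\bar b(X_0).$$
Both $|m|$ and $|W|$ are at most $2\sqrt{\Sigma_F}$. The reading of the trace clock at time $t$ is a stopping time for the time-changed filtration. Stop there, or earlier if a local time in $F$ reaches $1$. On $A$, the stopped value of $m+M$ is $\phi+W$. Thus, for $T$ of norm $1$ and order at most $3$, Lemma 5.2 shows that $\Pi_T=\mathcal P_T(\phi+W,\frac12+\eta)1_A$ satisfies
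$$E_x\Pi_T^2\le C,\qquad E_x\Pi_T=E_xT(m,\dots,m)+O(\sqrt\delta).\tag{5.9}$$

*Order one.* Since $E_xm=0$, (5.9) gives $|E_xW|\le C\sqrt\delta$. Given $\eta$ and the past at time $t$, the mean of $W$ is $\bar W=\bar b(X_t)-\bar b(X_0)$. By stationarity,
$$E_\pi|\bar W|^2=-2E_\pi\langle\bar b(X_0),\bar W\rangle\le C\sqrt\delta .$$

*Order two.* For $T=I/\sqrt k$, we have on $A$
$$\Pi_T=\frac{|\phi+W|^2-k}{\sqrt k}-2\sqrt k\,\eta(o)-\Big\langle T,\sum_ec_e\eta^o(e^-)b_e^{\otimes2}\Big\rangle.$$
The first and last terms are bounded in $L^2$. Hence $kE_x[\eta(o)^21_A]\le C$. As $\eta(o)$ is Gaussian and $P_x(A)\ge1/2$, this gives $kh_o\le C$. In particular, the right side of (5.6) is bounded.

*Order three.* Write $\mathcal P=\mathcal P_T(\cdot,\frac12+\eta)$ and expand:
$$\mathcal P(\phi+W)=\mathcal P(\phi)+\langle\operatorname{grad}\mathcal P(\phi),W\rangle+3T(\phi,W,W)+T(W,W,W).$$
By (5.6) and (5.7), the variables $\mathcal P(\phi)$, $|\operatorname{grad}\mathcal P(\phi)|$ and $\|T(\phi,\cdot,\cdot)\|$ are bounded in $L^2$. Multiply by $1_A$ and apply $E_\pi$.

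- The first term gives $-\langle T,\kappa_a\rangle+O(\sqrt\delta)$, by (5.8).
- In the second, $W$ may be replaced by $\bar W$, so it gives $O(\delta^{1/4})$.
- The last two give $O(\Sigma_F)$.

Comparison with (5.9) yields $\|\kappa_a\|\le C(\Sigma_F+\delta^{1/4})$. By Lemma 5.1, for an absolute $C_1\ge1$,
$$\sqrt{\Sigma_F}\le C_1\big(\Sigma_F+\sqrt{h^*}+\delta^{1/4}\big).\tag{5.10}$$

Let $s=(2C_1)^{-2}$. For $\delta_0$ small enough, (5.10) shows that $\Sigma_F\le s$ implies $\Sigma_F\le s/2$, and we also have $r_x\le4h^*\le s/2$ for all $x$. Starting from $F=\{o\}$ and adding one state at a time, we reach $F=E$ with $\Sigma\le s$. The estimate of order two then gives $dh_o\le C$. So $H\le C$ by (2.4). □

*Proof of the lower bound in Theorem 1.1.* Lemma 5.3 covers $t\ge C_2H$, for an absolute $C_2$. Let $t<C_2H$. We may assume $D(t)\le\delta_0$. By Lemma 5.4, the integer $k=\lceil C_2H/t\rceil$ is then bounded by an absolute constant.

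Given the past, each increment $\ell_{(j+1)t}-\ell_{jt}$ is within total variation distance $D(t)$ of $t+\sqrt{2t}\,\eta$. Therefore $D(kt)\le kD(t)$. Since $C_2H\le kt\le2C_2H$, Lemma 5.3 bounds $D(kt)$ below by an absolute constant, and the same follows for $D(t)$. □

## Appendix A. Standard tools

### A.1. Hellinger distance

For probability measures, put $d_{\rm Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Then $d_{\rm Hel}^2/2\le d_{TV}\le d_{\rm Hel}$. Markov kernels do not increase $d_{\rm Hel}$, and its square is jointly convex. We have $\sqrt{\mu(A)}\le\sqrt{\mu'(A)}+d_{\rm Hel}(\mu,\mu')$ and, by the Cauchy–Schwarz inequality,
$$|\mu\Psi-\mu'\Psi|\le d_{\rm Hel}(\mu,\mu')\big(\|\Psi\|_{L^2(\mu)}+\|\Psi\|_{L^2(\mu')}\big).\tag{A.1}$$
The squared distance between a standard Gaussian law and its translate by $v$ is at most $|v|^2/4$.

### A.2. Gaussian polynomials

See [11]. The Hermite polynomials $\mathrm{He}_T$ are linear in the symmetric tensor $T$, and are defined by
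$$\mathrm e^{\langle g,m\rangle-|g|^2/2}=\sum_j\mathrm{He}_{g^{\otimes j}}(m)/j!.$$
Different orders are orthogonal under the standard Gaussian law, and $\mathbb E\,\mathrm{He}_T(\phi)^2=j!\|T\|^2$ at order $j$. By hypercontractivity, the $L^p$ norms of a scalar or Hilbert-valued Gaussian polynomial are equivalent, with constants depending only on $p$ and the degree.

Suppose that $E\,\mathrm e^{\langle g,Y\rangle-|g|^2/2}=\sum_j\langle\Theta_j,g^{\otimes j}\rangle$, with symmetric $\Theta_j$. Then $E\,\mathrm{He}_T(Y)=j!\langle T,\Theta_j\rangle$. So every polynomial $P$ of degree at most $k$ satisfies
$$|EP(Y)|\le\Big(\sum_{j\le k}j!\|\Theta_j\|^2\Big)^{1/2}\|P(\phi)\|_2.\tag{A.2}$$

### A.3. Electrical networks

See [15]. The free field of a network has density proportional to $\exp(-\frac12\sum\beta_e(\nabla_e\varphi)^2)$, with $\varphi(o)=0$. Its increments satisfy $\operatorname{Var}(\varphi(x)-\varphi(y))=R^\beta_{xy}$. Effective resistance is a metric, and it decreases when conductances increase.

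Integrating out a vertex $x$ of total conductance $\varkappa$ produces a factor $\sqrt{2\pi/\varkappa}$ and adds conductance $\beta_{xy}\beta_{xz}/\varkappa$ to each pair $\{y,z\}$. This is the star–mesh transformation, and it preserves the effective resistances among the other vertices.

By the matrix-tree theorem, the determinant of the Laplacian restricted to $E\setminus\{o\}$ is $\sum_{\mathcal T}\prod_{e\in\mathcal T}\beta_e$, summed over spanning trees. A tree drawn with these weights contains $e$ with probability $\beta_eR^\beta_e$.

### A.4. Good's formula

Let $\mathsf A$ be an affine map of $\mathbb C^d$ sending the closed unit polydisc into the open one. Let $\mathsf A'$ be its linear part and $z_*$ its fixed point. For an entire function $\Phi$, integration over the unit torus gives [7]
$$\oint\Phi(z)\prod_x\frac{dz_x}{2\pi i\,(z_x-\mathsf A_x(z))}=\frac{\Phi(z_*)}{\det(I-\mathsf A')}.\tag{A.3}$$

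## References

[1] D. Aldous and J. Fill, *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph (2002).

[2] A.D. Barbour and A. Xia, Multivariate approximation in total variation using local dependence. arXiv:1807.06715.

[3] D. Brydges, R. van der Hofstad and W. König, Joint density for the local times of continuous-time Markov chains. *Ann. Probab.* **35** (2007) 1307-1332.

[4] A.V. Carter, Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** (2002) 708-730.

[5] P.G. Doyle and J. Steiner, Commuting time geometry of ergodic Markov chains. arXiv:1107.2612.

[6] N. Eisenbaum, H. Kaspi, M.B. Marcus, J. Rosen and Z. Shi, A Ray–Knight theorem for symmetric Markov processes. *Ann. Probab.* **28** (2000) 1781-1796.

[7] I.J. Good, Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* **56** (1960) 367-380.

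[8] L. Hervé and J. Ledoux, A local limit theorem for densities of the additive component of a finite Markov additive process. arXiv:1306.5353; additional material in arXiv:1305.5644.

[9] R. Huang, D. Kious, V. Sidoravicius and P. Tarrès, Explicit formula for the density of local times of Markov jump processes. arXiv:1803.06930.

[10] M. Isaev, Asymptotic behaviour of the number of Eulerian circuits. *Electron. J. Combin.* **18** (2011) P219.

[11] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

[12] Y. Le Jan, *Markov Paths, Loops and Fields*. Springer, *Lecture Notes in Math.* **2026** (2011).

[13] Y. Le Jan, On Markovian random networks. arXiv:1802.01032.

[14] P. Lezaud, Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM Probab. Stat.* **5** (2001) 183-201.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press (2016).

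[16] F. Ouimet, A precise local limit theorem for the multinomial distribution and some applications. arXiv:2001.08512.

[17] A. Pemmasani, Occupation counts of rarely switching Markov chains: stratified local laws, support selection and the boundary layer. arXiv:2610.09258.

[18] D.B. Wilson, Generating random spanning trees more quickly than the cover time, in *Proc. 28th ACM Symposium on Theory of Computing* (1996) 296-303.

[19] W. Wu, D. Le, A.K. Kuchibhotla and A. Rinaldo, Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.
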